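\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\head}[1]{\paragraph{#1.}}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\env}{\check R}

\title{Approximating Path-based Robust Flows\\ with a Random Number of Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A path flow has to be fixed before it is known which arcs fail, and usually before it is known how many.
In the hybrid model of Mies, Peis and Wierz, the number of failures is drawn from a distribution $q$ and an adversary selects the arcs.
For a deterministic number $k$, the published approximation ratios grow linearly in $k$.
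We ask which distributions remove this growth.
We show that a compact linear program yields a $2.35$-approximation whenever $q$ is nonincreasing, no matter how many failures are expected.

In general, the answer depends on a parameter $\Lambda(q)$ which measures the steepness of the lower tail of $q$.
For every $q$, the gap of the linear program lies between $\Omega(\sqrt\Lambda)$ and $O(\Lambda\log 2\Lambda)$, and both orders are attained.
Assuming the Small Set Expansion Hypothesis and $\mathrm P\neq\mathrm{NP}$, a class of distributions closed under stretching admits a constant factor approximation of the optimal value if and only if $\Lambda$ is bounded on it.
\end{abstract}

\section{Introduction}

Routes in transportation and communication networks are often reserved in advance, so that the failure of an arc destroys everything scheduled to pass through it.
The $k$-robust flow problem models this situation.
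It asks for a flow on $s$-$t$-paths which retains as much value as possible after the worst removal of $k$ arcs.

A planner rarely knows the right value of $k$.
\citet{mpw} proposed a model between robust and stochastic optimization in which the number $K$ of failures is random.
Once $K$ is drawn, the worst $K$ arcs fail, and the expected surviving value is to be maximized.
They motivate this hybrid model statistically and observe that their exact separation procedure extends to it.

The hybrid model contains the $k$-robust flow problem and, in addition, requires one flow to serve many values of $k$.
It therefore looks like the harder of the two.
On the other hand, a distribution concentrated on one large value is an unusual description of failures.
Typically, few failures are more likely than many.
This raises the question studied here: \emph{for which distributions of $K$ can the hybrid model be approximated within a constant factor?}

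\head{Related work}
The $k$-robust flow problem is solvable in polynomial time for $k=1$ \citep{aneja}.
\citet{disser} proved NP-hardness when $k$ is part of the input, and \citet{mat25} did so for each fixed $k\ge2$.
The conflict between nominal and robust value is studied by \citet{biefel}.

\citet{bns} suggested maximizing the flow value minus $k$ times the largest arc flow.
\citet{bno} showed that this heuristic has approximation ratio $1+\lfloor k/2\rfloor\lceil k/2\rceil/(k+1)$.
It is closely related to multiroute flows \citep{kishimoto,aggarwal}, which \citet{baffier} apply to robust flows.
All of the resulting ratios are linear in $k$; see the discussion by \citet{mat25}.
We are not aware of an earlier approximation result for the hybrid model.

Our analysis borrows from work on network interdiction.
Convexification of the attack budget underlies the pseudoapproximation of \citet{burch}.
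Random arc sets which meet every path with a prescribed probability were constructed by \citet{dahan} and \citet{mat23}.
\citet{chestnut} derive hardness of interdiction from a dense subgraph problem, and our hardness proof is in a similar spirit.

\head{Our contribution}
We study a linear program of polynomial size which packs multiroute flows with all numbers of routes at once.
If the distribution $q$ of $K$ is nonincreasing, it gives an $(8-4\sqrt2)$-approximation.
This covers uniform, geometric and power law distributions starting at zero, with arbitrarily large mean.
The result cannot be obtained by comparing with the $k$-robust optima one at a time, since their expectation may exceed the hybrid optimum by an unbounded factor.

For arbitrary $q$, we introduce the steepness $\Lambda=\Lambda(q)$ and prove that the worst-case gap $\rho(q)$ of the linear program satisfies
\[
\sqrt{\Lambda}/48\;\le\;\rho(q)\;=\;O(\Lambda\log2\Lambda).
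\]
Neither side can be improved beyond a constant factor as a function of $\Lambda$.
Finally, we show under the Small Set Expansion Hypothesis that unbounded steepness is an obstacle for every efficient method of estimating the optimal value.

\head{Outline}
Section~\ref{sec:model} defines the model and the steepness.
The linear program and the tools for its analysis appear in Section~\ref{sec:technique}.
We prove the approximation guarantees in Section~\ref{sec:upper}, lower bounds on the gap in Section~\ref{sec:lower}, and hardness results in Section~\ref{sec:hard}.
A short summary closes the paper.

\section{Hybrid flow model}\label{sec:model}

\head{Flows and failures}
Let $G=(V,E)$ be a directed graph with $m$ arcs, capacities $u_e$ and terminals $s\ne t$.
Parallel arcs are allowed, and no arc enters $s$ or leaves $t$.
A \emph{path flow} is a vector $x\ge0$ indexed by the $s$-$t$-paths.
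It is \emph{feasible} if $\sum_{P\ni e}x_P\le u_e$ for all $e$.
For $\eta\subseteq E$ and integers $k\ge0$, put
\[
\val_\eta(x)=\sum_{P:\,P\cap\eta=\emptyset}x_P,
\qquad
R_k(x)=\min_{|\eta|\le k}\val_\eta(x).
\]
Let $K$ be a nonnegative integer random variable with $\Pr[K=k]=q_k$.
The hybrid model is
\[
\OPT=\max\Big\{\Ex R_K(x)=\sum_{k\ge0}q_kR_k(x)\ \Big|\ x\text{ feasible}\Big\}.
\]
As $R_k=0$ for $k\ge m$, only $q_0,\dots,q_{m-1}$ need to be part of the input.
In our examples, an \emph{unbounded} arc is one with a sufficiently large finite capacity.

\head{Steepness}
We write
\[
Q(k)=\Pr[K\le k],\qquad
\psi(j)=\Ex(j-K)^+=\sum_{k<j}Q(k),\qquad
\mu_k=\Ex[K\mid K\le k],
\]
the last of which is defined when $Q(k)>0$.
The function $\psi$ is convex with $\psi(0)=0$, and $\psi(k+1)=Q(k)(k+1-\mu_k)$.
The \emph{steepness} of $q$ is
\[
\Lambda=\Lambda(q)=\sup_{k:\,Q(k)>0}\frac{k+1}{k+1-\mu_k}\;\ge\;1 .
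\]
Equivalently, $\Lambda$ is the least number such that
\begin{equation}\label{eq:steep}
b\,Q(b-1)\le\Lambda\,\psi(b)\qquad\text{for all integers }b\ge1 .
\end{equation}
Since $\psi(b)/b\to1$, the supremum is finite and attained.

The steepness is large if, for some threshold, the outcomes below the threshold are concentrated just below it.
A deterministic $K=k$ has $\Lambda=k+1$.
If $q$ is nonincreasing from index $M$ on, then $\mu_k\le(k+M)/2$ for $k\ge M$, and thus $\Lambda\le\max\{2,M+1\}$.
A negative binomial distribution $q_k\propto\binom{k+r-1}{k}p^k$ has $\mu_k\le kr/(r+1)$, the conditional mean obtained without the decreasing factor $p^k$.
Hence it has $\Lambda\le r+1$, whatever its mean.

\section{Approximation techniques}\label{sec:technique}

\head{Packing bundles}
A \emph{bundle} $B$ is a set of pairwise arc-disjoint $s$-$t$-paths.
At least $(|B|-k)^+$ of its paths survive any $k$ failures.
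This suggests the program
\begin{equation}\tag{B}\label{lp:B}
\LP=\max\Big\{\sum_B\psi(|B|)\,y_B\ \Big|\ \sum_{B\text{ uses }e}y_B\le u_e\ \ \forall e\in E,\ \ y\ge0\Big\}.
\end{equation}
It has a compact formulation.
For $j=1,\dots,m$, take a variable $\theta_j\ge0$ and an arc-based $s$-$t$-flow $f^j$ of value $j\theta_j$ with $0\le f^j_e\le\theta_j$.
Maximize $\sum_j\psi(j)\theta_j$ subject to $\sum_jf^j\le u$.
A solution of \eqref{lp:B} yields such variables by grouping bundles of equal size.
Conversely, if $\theta_j>0$, then $f^j/\theta_j$ is a convex combination of $0/1$-flows of value $j$, each of which contains a bundle of size $j$.

The algorithm solves the compact program, decomposes each $f^j$ separately into at most $m$ paths, and discards cycles.
The resulting feasible flow $x$ uses at most $m^2$ paths and satisfies $R_k(x)\ge\sum_j(j-k)^+\theta_j$ for all $k$.
Therefore
\[
\LP\le\Ex R_K(x)\le\OPT .
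\]
Let $\rho(q)$ be the least number such that $\OPT\le\rho(q)\,\LP$ in all networks.
The algorithm approximates both the optimal flow and the optimal value within this factor.
For deterministic $K$, the value $\LP$ is that of the heuristic of \citet{bns}.

For arc lengths $w\ge0$, let $w(P)$ and $w(B)$ denote the total length of a path and a bundle, and put $w(x)=\sum_Px_Pw(P)$.
We call $w$ \emph{admissible} if $w(B)\ge\psi(|B|)$ for every bundle.
By duality, $\LP$ is the minimum of $\sum_eu_ew_e$ over admissible $w$.
Feasible flows satisfy $w(x)\le\sum_eu_ew_e$.
To prove $\rho(q)\le C$, it is thus enough to show
\[
\Ex R_K(x)\le C\,w(x)
\]
for all admissible $w$ and all path flows $x$.
In all upper bound proofs, $w$ is a fixed admissible vector.
Bundles of size one give
\begin{equation}\label{eq:zero}
q_0R_0(x)\le w(x).
\end{equation}

\head{Random attacks}
Admissible lengths provide attacks which short paths are unlikely to survive.
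The rounding step below is the threshold construction of \citet{mat23}; see also \citet{dahan}.

\begin{lemma}\label{lem:attack}
Let $Q(k)>0$ and let $T\ge1$ be an integer.
There is a random set $Z\subseteq E$ with $\Ex|Z|\le T\mu_k$ such that every path $P$ satisfies
\[
\Pr[P\cap Z=\emptyset]\le\min\{1,w(P)/Q(k)\}^T .
\]
\end{lemma}

\begin{proof}
It suffices to treat $T=1$ and take the union of $T$ independent copies.
Put $D=Q(k)$.
For a bundle of size $j\ge0$,
\[
Dj-w(B)\le Dj-\psi(j)\le Dj-\Ex\big[(j-K)\mathbf 1_{K\le k}\big]=D\mu_k .
\]
Consider the maximum of $D|f|-\sum_ew_ef_e$ over arc-based flows $0\le f\le1$, where $|f|$ is the flow value.
It is attained by an integral flow, which consists of a bundle and cycles.
Hence it is at most $D\mu_k$.
Duality yields node potentials $\pi$ with $\pi_s=0$, $\pi_t=D$ and
\[
\sum_{e=(v,v')}(\pi_{v'}-\pi_v-w_e)^+\le D\mu_k .
\]
Draw $\tau$ uniformly from $[0,D)$ and let $Z=\{e=(v,v'):\pi_v+w_e\le\tau<\pi_{v'}\}$.
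Then $\Ex|Z|\le\mu_k$.
Each path $P$ contains an arc $e=(v,v')$ with $\pi_v\le\tau<\pi_{v'}$.
If $P$ avoids $Z$, then $\tau\in[\pi_v,\pi_v+w_e)$ for this arc.
Over all $e\in P$, these intervals have total length $w(P)$.
\end{proof}

We abbreviate $\phi_k(P)=\min\{1,w(P)/Q(k)\}^2$.
Since $q_k=Q(k)-Q(k-1)$, comparison with an integral gives
\begin{equation}\label{eq:integral}
\sum_{k:\,q_k>0}q_k\phi_k(P)\le\int_0^\infty\min\{1,w(P)/z\}^2\,dz=2w(P).
\end{equation}
The square matters here.
With a single copy of the attack, the integral would diverge.

\head{Convex envelope}
The attacks above respect a budget only in expectation.
Fix $x$, write $R_k=R_k(x)$, and let $\env$ be the largest convex function on $[0,\infty)$ with $\env(k)\le R_k$ for all integers $k\ge0$.
It is nonincreasing, piecewise linear and eventually zero.
Its breakpoints, among which we count $0$, are integers at which $\env$ and $R$ agree.
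A \emph{segment} is a pair $(a,b)$ of consecutive breakpoints, and we denote its slope by $-\theta$, so that $R_a-R_b=(b-a)\theta$.
By monotonicity of $R$ and telescoping,
\begin{equation}\label{eq:layers}
R_k\le\sum_{\text{segments }(a,b):\ b>k}(R_a-R_b).
\end{equation}
By Jensen's inequality, every random set $Z$ satisfies
\begin{equation}\label{eq:jensen}
\env(z)\le\Ex\,\val_Z(x)\qquad\text{for all }z\ge\Ex|Z| .
\end{equation}

\begin{lemma}\label{lem:segment}
Every segment $(a,b)$ satisfies $Q(b-1)R_b+\theta\,\psi(b)\le w(x)$.
\end{lemma}

\begin{proof}
If $Q(b-1)=0$, the left side vanishes.
Otherwise, convexity, \eqref{eq:jensen} and Lemma~\ref{lem:attack} with $T=1$ give
\[
R_b+\theta(b-\mu_{b-1})\le\env(\mu_{b-1})\le w(x)/Q(b-1).
\]
Now multiply by $Q(b-1)$.
\end{proof}

\section{Approximation results}\label{sec:upper}

\head{Nonincreasing distributions}
If $q$ is nonincreasing, a budget of $k$ pays, in expectation, for two copies of the random attack.
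Moreover, averaging over $K$ removes most of the difference between $R$ and its envelope.

\begin{theorem}\label{thm:monotone}
If $q_0\ge q_1\ge q_2\ge\cdots$, then $\rho(q)\le8-4\sqrt2<2.35$.
\end{theorem}

\begin{proof}
We have $2\mu_k\le k$.
Lemma~\ref{lem:attack} with $T=2$ and \eqref{eq:jensen} give $\env(k)\le\sum_Px_P\phi_k(P)$.
By \eqref{eq:integral}, $\Ex\env(K)\le2w(x)$.
It remains to prove $\Ex R_K\le c\,\Ex\env(K)$ for $c=4-2\sqrt2$.

We interpolate between two attacks, in the spirit of the two-cut analysis of \citet{bno}.
Let $(a,b)$ be a segment and $a\le k<b$.
Let $\eta_a$ and $\eta_b$ be sets of $a$ and $b$ arcs attaining $R_a$ and $R_b$.
Remove $\eta_a$ and a uniformly random set of $k-a$ arcs of $\eta_b$.
Of the $R_a$ units which survive $\eta_a$, at least $R_a-R_b$ lie on paths meeting $\eta_b$.
Each such path is destroyed with probability at least $(k-a)/b$.
Hence
\[
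R_k\le R_b+\Big(1-\frac{k-a}{b}\Big)(R_a-R_b).
\]
For each segment and $0\le k<b$, define
\[
\alpha(k)=1-\frac{(k-a)^+}{b},\qquad\beta(k)=1-\frac{(k-a)^+}{b-a},
\]
and set $\alpha(k)=\beta(k)=0$ for $k\ge b$.
With sums over all segments, we obtain
\[
R_k\le\sum(R_a-R_b)\,\alpha(k),\qquad\env(k)=\sum(R_a-R_b)\,\beta(k).
\]
So it suffices to show $\Ex\alpha(K)\le c\,\Ex\beta(K)$ for a single segment.

Put $y=(b-a-1)/b$.
Then $\sum_k\alpha(k)\le b(1-y^2/2)$ and $\sum_k\beta(k)=b(1-y/2)$, and
\[
\frac{2-y^2}{2-y}=4-(2-y)-\frac2{2-y}\le c .
\]
Thus $\sum_k(\alpha(k)-c\beta(k))\le0$.
The ratio $\alpha/\beta$ is nondecreasing on $\{0,\dots,b-1\}$.
Hence there is an index $k^*$ such that $\alpha-c\beta$ is nonpositive before $k^*$ and nonnegative from $k^*$ on.
As $q$ is nonincreasing,
\[
\sum_kq_k\big(\alpha(k)-c\beta(k)\big)\le q_{k^*}\sum_k\big(\alpha(k)-c\beta(k)\big)\le0 .\qedhere
\]
\end{proof}

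Through \eqref{eq:integral}, the proof uses that the same paths have to serve every $k$.
This is unavoidable, because a planner who learns $K$ in advance can do much better.

\begin{proposition}\label{prop:separate}
Let $r\ge1$, $N=2^r$, and let $K$ be uniform on $\{0,\dots,N-1\}$.
There is a network with $\OPT\le4$ and $\Ex\big[\max_{x\text{ feasible}}R_K(x)\big]\ge r/16$.
\end{proposition}

\begin{proof}
Take a directed chain $v_1,v_1',\dots,v_N,v_N'$ and call the connections $(v_i,v_i')$ \emph{steps}.
For $l=0,\dots,r$, split the chain into blocks of $2^l$ steps.
Connect a new node $s_l$ to the first node of each block, and the last node of each block to a new node $t_l$.
Every connection so far consists of $N$ parallel arcs.
Add $2^l$ arcs $(s,s_l)$ and $2^l$ arcs $(t_l,t)$.
Arcs in steps have capacity $1/N$, and all others are unbounded.

Send one unit from $s_l$ to $t_l$ through each block, spread evenly over parallel arcs.
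This gives an $s$-$t$-flow of value $N2^{-l}$, of which no arc carries more than a fraction $2^{-l}$.
For $1\le k\le N/2$, choose $l$ with $2^{l-2}<k\le2^{l-1}$.
Then $R_k\ge N2^{-l-1}\ge N/(8k)$.
The second claim follows from $\sum_{k=1}^{N/2}1/k\ge r/2$.

Given $0\le k<N$, let $l$ be maximal with $2^{l+1}-2\le k$.
Removing all arcs $(s,s_i)$ and $(t_i,t)$ with $i<l$ leaves only paths with at least $2^l>k/4$ steps.
A path with $\ell$ steps therefore survives at most $4\ell$ of these $N$ attacks.
The steps have total capacity $N$, so $\sum_{k<N}R_k(x)\le4N$ for every feasible $x$.
\end{proof}

\head{Arbitrary distributions}
For steep distributions, the adversary cannot afford a second full attack.
We first show that a single dyadic range of budgets contributes $O(\Lambda)w(x)$, even if a small part of the budget is held back.

\begin{lemma}\label{lem:window}
For every path flow $x$ and all integers $L\ge1$ and $0\le r\le L/(2\Lambda)$,
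\[
\sum_{k=L}^{2L-1}q_kR_{k-r}(x)\le7\Lambda\,w(x).
\]
\end{lemma}

\begin{proof}
We insert \eqref{eq:layers} and bound the contribution of each segment.
If there are segments with $a\ge2L$, let $a^*$ be the left end of the first one.
It is also the right end of a segment.
By Lemma~\ref{lem:segment}, these segments together contribute at most $Q(2L-1)R_{a^*}\le Q(a^*-1)R_{a^*}\le w(x)$.

A segment with $a<2L$ contributes only if $b+r>L$, and then at most $(b-a)\theta\,Q(b+r-1)$.
By \eqref{eq:steep} and $r\le(b+r)/(2\Lambda)$,
\[
\psi(b)\ge\psi(b+r)-r\,Q(b+r-1)\ge\frac{b+r}{2\Lambda}\,Q(b+r-1).
\]
Lemma~\ref{lem:segment} thus bounds the contribution by $2\Lambda w(x)\,(b-a)/(b+r)$.
Over the contributing segments with $b\le2L$, the fractions $(b-a)/(b+r)$ sum to at most $2$.
At most one segment has $a<2L<b$, and its fraction is at most $1$.
The total is at most $(6\Lambda+1)w(x)$.
\end{proof}

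The part held back is spent on many copies of a much smaller attack.
It eliminates nearly all flow on very short paths, so that each path is charged in few ranges.

\begin{theorem}\label{thm:general}
Every distribution satisfies $\rho(q)=O(\Lambda\log2\Lambda)$.
Moreover, $\rho(q)\le2(M+1)$ for every integer $M$ with $Q(M)\ge1/2$.
\end{theorem}

\begin{proof}
Let $\lambda$ be the power of two in $[\Lambda,2\Lambda)$, and put $T=32\lambda^2$ and $S=4\lambda T$.
Split the positive integers into ranges $[L,2L)$, where $L$ is a power of two.
By \eqref{eq:zero} and Lemma~\ref{lem:window} with $r=0$, the value $k=0$ and the ranges with $L<2\lambda S$ contribute at most $(1+7\Lambda\log_2(2\lambda S))\,w(x)$ to $\Ex R_K(x)$.

Consider a range with $L\ge2\lambda S$ and $Q(2L-1)>0$.
Put $h=L/S\ge2\lambda$ and $r=2Th=L/(2\lambda)$.
For $b>\lambda$, inequality \eqref{eq:steep} gives $\psi(b-1)\ge(1-\lambda/b)\psi(b)$.
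Hence
\[
\psi(2L)\le\psi(h)\binom{2L}{\lambda}\Big/\binom{h}{\lambda}\le(4S)^\lambda\,h\,Q(h).
\]
Using \eqref{eq:steep} again, together with $4S=512\lambda^3\le2^{9\lambda}$, we get
\begin{equation}\label{eq:growth}
Q(2L-1)\le\lambda(4S)^\lambda Q(h)\le2^{10\lambda^2}Q(h).
\end{equation}
In particular, $Q(h)>0$.
Call $P$ \emph{short} if $2w(P)\le Q(h)$, \emph{long} if $2w(P)>Q(2L-1)$, and \emph{medium} otherwise.
Let $x^L$ be the restriction of $x$ to medium paths, and let $L\le k<2L$.

Lemma~\ref{lem:attack}, applied at $h$, gives a set $Z$ with $\Ex|Z|\le r/2$.
By \eqref{eq:growth} and $T-2\ge20\lambda^2$, a short path survives $Z$ with probability at most
\[
2^{2-T}\Big(\frac{w(P)}{Q(h)}\Big)^2\le\Big(\frac{w(P)}{Q(2L-1)}\Big)^2\le\phi_k(P).
\]
The event $|Z|\le r$ has probability at least $1/2$.
So some set of at most $r$ arcs leaves at most $2\sum_{P\text{ short}}x_P\phi_k(P)$ units on short paths.
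We use the other $k-r$ arcs against $x^L$.
Long paths satisfy $1\le4\phi_k(P)$, and therefore
\[
R_k(x)\le R_{k-r}(x^L)+4\sum_Px_P\phi_k(P).
\]
By Lemma~\ref{lem:window} and \eqref{eq:integral}, all ranges with $L\ge2\lambda S$ together contribute at most $7\Lambda\sum_Lw(x^L)+8w(x)$.
If a path is medium for both $L$ and $L'$, then $Q(L'/S)<Q(2L-1)$, and so $L'<2SL$.
Thus $\sum_Lw(x^L)\le\log_2(2S)\,w(x)$.
Altogether, $\rho(q)\le9+7\Lambda\log_2(4\lambda S^2)$, which proves the first claim.

For the second claim, \eqref{eq:layers} gives $\Ex R_K\le\sum(b-a)\theta\,Q(b-1)$.
As $Q(b-1)\le\psi(b)$, each segment with $b\le M$ contributes at most $(b-a)w(x)$ by Lemma~\ref{lem:segment}.
If there are further segments, the first one has $a\le M<b$, and together they contribute at most $R_a$.
Here $Q(b-1)\ge1/2$ and $\psi(b)\ge(b-M)/2$, so $R_b+(b-M)\theta\le2w(x)$.
It follows that
\[
R_a=R_b+(b-M)\theta+(M-a)\theta\le2(M-a+1)\,w(x).
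\]
Adding the contributions completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\head{Series graphs}
We show next that every steep distribution has a large gap, already on three nodes.
The parameters introduced here are used again in Section~\ref{sec:hard}.
Choose $b_0$ with $b_0Q(b_0-1)=\Lambda\psi(b_0)>0$.
Since $\psi(b_0)\ge Q(b_0-1)$, we have $b_0\ge\Lambda$.
Put
\begin{equation}\label{eq:param}
\begin{gathered}
d=\lceil b_0/\sqrt\Lambda\,\rceil,\qquad b=b_0+d,\qquad a=\lceil b_0/2\rceil,\\
W=\psi(b)-\psi(b_0)=\Ex\min\{d,(b-K)^+\}.
\end{gathered}
\end{equation}
From $1\le d\le b_0$ and $W\ge d\,Q(b_0-1)>0$ we obtain
\begin{equation}\label{eq:facts}
\frac b4\le a\le\frac b2,\qquad d\le\frac{2b_0}{\sqrt\Lambda},\qquad\psi(b_0)\le\frac W{\sqrt\Lambda},\qquad\psi(b)\le2W .
\end{equation}

\begin{theorem}\label{thm:sqrt}
Every distribution satisfies $\rho(q)\ge\sqrt\Lambda/48$.
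There are distributions of arbitrarily large steepness with $\rho(q)\le2+\sqrt{2\Lambda}$.
\end{theorem}

\begin{proof}
Let $U=\sqrt\Lambda$.
Join $s$ to a node $v$ by $b$ unbounded arcs.
Join $v$ to $t$ by $a$ \emph{thick} arcs of capacity $U/a$ and $b$ \emph{thin} arcs of capacity $1/b$.
Send $U/(ab)$ units on every path with a thick arc, and $1/b$ units on each of $b$ disjoint paths with thin arcs.

Suppose that $k<b$ arcs fail.
If at most $a/2$ of them are thick, then at least $U(b-k)/(2b)$ units survive on thick arcs.
Otherwise, at least $a/2$ of the disjoint paths survive.
As $Ud\le4a$, both cases give $R_k\ge\frac U{8b}\min\{d,b-k\}$.
Hence $\OPT\ge UW/(8b)$.

Give thick arcs length $\psi(a)/a$, thin arcs length $\psi(b)/(b-a)\ge\psi(a)/a$, and the other arcs length zero.
A bundle has size $j\le b$ and length at least
\[
\min\{j,a\}\frac{\psi(a)}a+(j-a)^+\frac{\psi(b)}{b-a}\ge\psi(j),
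\]
by convexity of $\psi$.
So the lengths are admissible, and
\[
\LP\le U\frac{\psi(b_0)}{b_0}+\frac{\psi(b)}{b-a}\le\frac{W}{b_0}+\frac{4W}b\le\frac{6W}b .
\]
This proves the first claim.

For the second, let $k\ge2$, $q_0=1/k$ and $q_k=1-1/k$.
Then $\psi(k+1)=2$, so $\Lambda\ge(k+1)/2$.
By \eqref{eq:zero}, $R_0\le k\,w(x)$.
If $R_k>0$, take the segment $(a',b')$ with $a'\le k<b'$ and slope $-\theta$.
Lemma~\ref{lem:segment} gives $R_{b'}+(b'-k)\theta\le w(x)$.
Clearly $R_k-R_{b'}\le b'\theta$.
Removing $k$ random arcs of an optimal attack of size $b'$ shows $R_k-R_{b'}\le(1-k/b')R_0$.
Multiplying these two bounds gives
\[
(R_k-R_{b'})^2\le(b'-k)\theta R_0\le k\,w(x)^2 .
\]
Thus $\Ex R_K\le q_0R_0+R_k\le(2+\sqrt k)\,w(x)$.
\end{proof}

By Theorems~\ref{thm:general} and~\ref{thm:sqrt}, the gap is bounded on a class of distributions exactly if the steepness is.

\head{Ladder graphs}
For deterministic $K$, the gap is $O(\Lambda)$.
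The logarithm in Theorem~\ref{thm:general} is nevertheless necessary.
In the following network, the same flow protects against many different budgets, whereas bundles need separate capacity for each of them.

\begin{theorem}\label{thm:ladder}
There are distributions of arbitrarily large steepness with $\rho(q)=\Omega(\Lambda\log\Lambda)$.
\end{theorem}

\begin{proof}
\emph{The distribution.}
Let $H\ge4$ be an integer, $A=4^H$ and $r=AH$.
Put
\[
c_l=2^{\lfloor(r-1-l)/A\rfloor}\quad(0\le l<r),\qquad
k_l=2A+\sum_{i=l}^{r-1}c_i\quad(0\le l\le r).
\]
The $c_l$ are nonincreasing and at most $2^{H-1}$.
For $l<r$ we have $k_l\le2A+A(2c_l-1)\le3Ac_l$.
Let $q$ be supported on $k_r<\dots<k_0$, with $Q(k_l)=2^{-l}$.

Given $k\ge2A$, let $k_l$ be the largest support point not exceeding $k$.
If $l=r$, then $\mu_k=2A$.
Otherwise $\mu_k\le k_l-c_l/2$, so $(k+1)/(k+1-\mu_k)\le1+2k_l/c_l$.
It follows that $2A+1\le\Lambda\le6A+1$.

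\emph{The network.}
Let $n=2^r-1$.
There are nodes $v_p,v_p'$ for the \emph{positions} $p=1,\dots,n$.
We set $v_p=v_p'=s$ for $p\le0$ and $v_p=v_p'=t$ for $p>n$.
An integer has \emph{level} $l$ if it is an odd multiple of $2^l$.
The arcs are as follows.
\begin{itemize}
\item \emph{Rails.} For $0\le p\le n$, there are $A$ unbounded arcs $(v_p,v_{p+1})$ in the first rail and $A$ unbounded arcs $(v'_p,v'_{p+1})$ in the second.
\item \emph{Jumps.} For $0\le l<r$ and each $p$ of level $l$ with $-2^l\le p\le n$, there are $c_l$ unbounded arcs $(v_p',v_{p+2^{l+1}})$.
\item \emph{Rungs.} At a position $p$ of level $l$, there are $A$ \emph{plain} arcs $(v_p,v_p')$ of capacity $1/A$ and $c_l$ \emph{extra} arcs $(v_p,v_p')$ of capacity $2^l/(rc_l)$.
\end{itemize}
The rungs have total capacity $n+2^{r-1}$.
For $0\le i,j\le n$, say that a jump $(v'_p,v_{p'})$ \emph{spans} the pair $(i,j)$ if $p\le i$ and $p'>j$.
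For each level $l<r$ which does not occur in the interval $(i,j]$, the $c_l$ jumps starting at the last $p\le i$ of level $l$ span $(i,j)$.
If $i\le j$, no other jumps do.

\emph{Upper bound on $\LP$.}
Fix $0\le l\le r$ and $0\le z<2^{r-l}$, and put $i=z2^l$ and $j=i+2^l-1$.
Exactly the levels below $l$ occur in $(i,j]$.
The cut leaving $\{s,v'_1,\dots,v'_i,v_1,\dots,v_j\}$ therefore consists of the rungs in $(i,j]$ and $k_l$ other arcs.
For different $z$, the intervals are disjoint.
Hence a bundle of size $J$ uses at least $2^{r-l}(J-k_l)$ rungs, and the cuts with $l=0$ show $J\le k_0$.

For $J\le k_{r-1}$ we have $\psi(J)=2^{-r}(J-k_r)^+$.
For $k_l<J\le k_{l-1}$ with $1\le l<r$,
\[
\psi(J)=2^{-l}(J-k_l)+\sum_{i=l}^{r-1}2^{-i-1}c_i\le2^{-l}(J-k_{l+1}).
\]
So length $2^{1-r}$ on each rung and zero elsewhere is admissible, which gives $\LP\le3$.

\emph{Lower bound on $\OPT$.}
Define a feasible flow $x$ with three parts.
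\begin{enumerate}
\item Every path without rungs carries $2^r$ units.
\item For each position $p$ and $1\le z\le A$, send $1/A$ units along the first rail to $v_p$, over a plain rung, and along the second rail to $t$. Use the $z$-th parallel arc throughout.
\item For each level $l$ and $1\le z\le c_l$, send $2^l/(rc_l)$ units on the path formed by the $z$-th copies of the jumps and extra rungs of level $l$. We call these paths \emph{lanes}. They are pairwise arc-disjoint.
\end{enumerate}
We claim that $R_{k_l}(x)\ge2^{l-3}$ for $2\le l\le r$.
Suppose instead that $|\eta|\le k_l$ and $\val_\eta(x)<2^{l-3}$.

Then $\eta$ meets all paths without rungs, so it cuts both rails.
Let $i$ be minimal such that $\eta$ contains all $A$ arcs $(v'_i,v'_{i+1})$ of the second rail.
Let $j$ be maximal such that it contains all $A$ arcs $(v_j,v_{j+1})$ of the first.
Every jump spanning $(i,j)$ extends to an $s$-$t$-path by surviving rail arcs, and so belongs to $\eta$.
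If $j-i\le2^{l-2}$, then at most one level $\ge l-2$ occurs in $(i,j]$.
This would give $|\eta|\ge k_{l-2}-c_{l-2}>k_l$.
Hence $j-i>2^{l-2}$.

Since $rc_0\le2^{4H}$, each lane of level at least $l+4H$ carries at least $2^l$ units and must meet $\eta$.
There are at least $k_l-2A-4Hc_0\ge k_l-5A/2$ such lanes.
So $\eta$ contains at most $5A/2$ rail arcs and plain rungs, of which $2A$ are the rail arcs at $i$ and $j$.
The paths of the second part with $p\in(i,j]$ avoid these $2A$ arcs.
For at least $A/2$ values of $z$, they therefore avoid $\eta$ altogether.
This gives $\val_\eta(x)\ge(j-i)/2>2^{l-3}$, a contradiction.

As $q_{k_l}\ge2^{-l-1}$, the claim implies $\OPT\ge(r-1)/16$.
Thus $\rho(q)\ge(r-1)/48$, where $r=\frac12A\log_2A$.
\end{proof}

\section{Hardness results}\label{sec:hard}

\head{Exact optimization}
Bounded steepness does not make the optimal value easy to compute exactly.

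\begin{proposition}
Computing $\OPT$ is NP-hard under Turing reductions, even for uniform distributions on sets $\{0,\dots,k\}$.
\end{proposition}

\begin{proof}
It is NP-hard to compute the largest number of edges of a bipartite graph which can be covered by $k$ vertices \citep{apollonio,joret}.
Direct the edges from left to right and give them capacity one.
Add an unbounded arc from $s$ to each left vertex and from each right vertex to $t$.
The flow $x$ with one unit on every path dominates all feasible flows, so it is optimal for every $q$.
Removing a middle arc is never better than removing the arc preceding it.
Hence $R_k(x)$ is the least number of edges left uncovered by $k$ vertices.
If $\OPT_k$ denotes the optimum for the uniform distribution on $\{0,\dots,k\}$, then $R_k(x)=(k+1)\OPT_k-k\,\OPT_{k-1}$.
\end{proof}

\head{A dichotomy}
The bounds of Section~\ref{sec:lower} concern one linear program.
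To address other algorithms, we use the Small Set Expansion Hypothesis (SSEH) of \citet{rs}.

For a regular undirected graph on a set $X$ of $n$ vertices, let $\omega(S,T)$ be the probability that a random edge, randomly oriented, leads from $S$ to $T$.
Thus $\omega(v,X)=1/n$ for every vertex $v$.
For $0<\varepsilon<1$, let $\Gamma_\varepsilon(z)$ be the probability that two jointly Gaussian standard variables with correlation $1-\varepsilon/2$ both lie below their $z$-quantile.
We need only the standard fact that $\Gamma_\varepsilon(z)/z\to0$ as $z\to0$.
By \citet{rst}, in the form stated by \citet[Conjecture~2.19]{apw}, SSEH implies that the following two cases are NP-hard to distinguish, for every fixed integer $b\ge1$ and all fixed $\varepsilon\in(0,1)$ and $\gamma>0$.
\begin{description}
\item[Yes.] $X$ has a partition into $b$ sets $S_i$ of equal size with $\omega(S_i,X\setminus S_i)\le2\varepsilon/b$.
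\item[No.] Every $S\subseteq X$ satisfies $\omega(S,S)\le\Gamma_\varepsilon(|S|/n)+\gamma$.
\end{description}

A class of distributions is \emph{closed under stretching} if, along with $q$, it contains $q^{(n)}_k=q_{\lfloor k/n\rfloor}/n$ for each integer $n\ge1$.
This is the distribution of $nK+J$, where $J$ is independent of $K$ and uniform on $\{0,\dots,n-1\}$.
The nonincreasing distributions form such a class.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal Q$ be a class of finitely supported rational distributions which is closed under stretching.
Consider the hybrid model with $q\in\mathcal Q$ as part of the input.
If $\Lambda$ is bounded on $\mathcal Q$, there is a polynomial time constant factor approximation.
Otherwise, assuming SSEH, it is NP-hard to approximate the value $\OPT$ within any constant factor.
\end{theorem}

\begin{proof}
The first part follows from Theorem~\ref{thm:general}.
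For the second, fix an integer $U\ge1$ and put $\varepsilon=1/(2U)$.
Choose $\delta\in(0,1)$ with $\Gamma_\varepsilon(z)\le z/40$ for $z\le\delta$.
Choose $q\in\mathcal Q$ with $\sqrt{\Lambda(q)}\ge8U/\delta$, take $b_0,d,b,a,W$ from \eqref{eq:param}, and put $\gamma=1/(8b)$.
All of these are constants, and $K,\psi,\Lambda$ refer to this fixed $q$.

Given a regular graph on $n\ge2b$ vertices, we build a network with two nodes $v,\bar v$ for each $v\in X$.
There are $b$ unbounded arcs $(s,v)$ and $a$ unbounded arcs $(\bar v,t)$.
There is a \emph{link} of capacity $1/n$ from $v$ to $t$.
For each neighbor $y$ of $v$, there is a link of capacity $U\omega(v,y)$ from $v$ to $\bar y$.
Each link consists of $2bn$ parallel arcs which share its capacity equally.
The number of failures is $nK+J$, so its distribution is $q^{(n)}\in\mathcal Q$.

\emph{Yes case.}
Condition on $K=k$, so that at least $nk$ arcs may be removed.
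If $k\ge b$, no flow survives.
If $k<b/2$, at most $1+U$ units survive.
Otherwise, let $S$ be the union of $2(b-k)$ parts of the partition.
Remove all arcs $(s,v)$ with $v\notin S$ and all arcs $(\bar v,t)$ with $v\in S$.
Since $a\le b/2$, these are $bn-(b-a)|S|\le nk$ arcs.
The surviving flow is at most
\[
|S|/n+U\omega(S,X\setminus S)\le4(b-k)/b .
\]
By \eqref{eq:facts}, $d\le b/4$, so $b_0-b/2\ge b/4$.
Hence $\Pr[K<b/2]\le4\psi(b_0)/b\le4W/(b\sqrt\Lambda)$, and
\[
\OPT\le\frac{4\psi(b)}b+\frac{4(1+U)W}{b\sqrt\Lambda}\le\frac{9W}b .
\]

\emph{No case.}
Every path uses exactly one link.
Let $x$ distribute the capacity of each link evenly over the paths using it.
Suppose that $K=k<b$ and $J\le n/2$, and let $|\eta|\le n(k+1/2)$.
Let $\sigma_v$ be the fraction of the arcs $(s,v)$ outside $\eta$, and let $\tau_v$ be the fraction of the arcs $(\bar v,t)$ inside $\eta$.
Their averages $\sigma$ and $\tau$ over $X$ satisfy $b(1-\sigma)+a\tau\le k+1/2$.
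With $a\ge b/4$, this gives
\[
\sigma\ge\frac{b-k}{2b},\qquad\tau\le4\sigma .
\]
At least half of the arcs of each link survive, so
\begin{equation}\label{eq:no}
\val_\eta(x)\ge\frac\sigma2+\frac U2\sum_{v,y\in X}\omega(v,y)\,\sigma_v(1-\tau_y).
\end{equation}
If $\sigma>\delta/10$, this is at least $\delta/20\ge Ud/(16b)$, because $d/b\le2/\sqrt\Lambda$.

Now let $\sigma\le\delta/10$ and $T=\{y:\tau_y>1/2\}$, so that $|T|\le8\sigma n$.
Let $S$ consist of the $\lceil\sigma n\rceil$ vertices $v$ with the largest values $\omega(v,T)$.
As $\sigma n\ge1$, we have $|S\cup T|\le10\sigma n\le\delta n$.
Therefore
\[
\sum_v\sigma_v\,\omega(v,T)\le\omega(S,T)\le\omega(S\cup T,S\cup T)\le\frac\sigma4+\gamma\le\frac\sigma2 .
\]
Thus $\sum_v\sigma_v\,\omega(v,X\setminus T)\ge\sigma/2$, and \eqref{eq:no} is at least $U\sigma/8\ge U(b-k)/(16b)$.

In both cases, $\val_\eta(x)\ge\frac U{16b}\min\{d,b-k\}$.
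Since $\Pr[J\le n/2]\ge1/2$, we obtain $\OPT\ge UW/(32b)$.
The bounds in the Yes and No cases differ by the factor $U/288$, and $U$ was arbitrary.
\end{proof}

\section{Conclusion}

A random number of failures can make robust flows much easier to approximate than the known bounds for a fixed number suggest.
For nonincreasing distributions, one compact linear program comes within a factor of $2.35$ of the hybrid optimum, using at most $m^2$ paths.
Its gap is bounded on a class of distributions exactly if the steepness is bounded.
Under SSEH, the same condition separates the approximable from the inapproximable classes closed under stretching.

We do not know the best constant for nonincreasing distributions, or whether they admit an approximation scheme.
Also, our hardness results concern the optimal value.
They leave open whether a good flow can be found for steep distributions without a certificate of its value.

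\begin{thebibliography}{99}

\bibitem[Aggarwal and Orlin(2002)]{aggarwal}
Aggarwal, C.~C. and Orlin, J.~B. (2002).
On multiroute maximum flows in networks.
\emph{Networks}, 39:43--52.

\bibitem[Aneja et~al.(2001)]{aneja}
Aneja, Y.~P., Chandrasekaran, R., and Nair, K.~P.~K. (2001).
Maximizing residual flow under an arc destruction.
\emph{Networks}, 38:194--198.

\bibitem[Apollonio and Simeone(2014)]{apollonio}
Apollonio, N. and Simeone, B. (2014).
The maximum vertex coverage problem on bipartite graphs.
\emph{Discrete Applied Mathematics}, 165:37--48.

\bibitem[Austrin et~al.(2011)]{apw}
Austrin, P., Pitassi, T., and Wu, Y. (2011).
Inapproximability of treewidth, one-shot pebbling, and related layout problems.
arXiv:1109.4910.

\bibitem[Baffier et~al.(2016)]{baffier}
Baffier, J.-F., Suppakitpaisarn, V., Hiraishi, H., and Imai, H. (2016).
Parametric multiroute flow and its application to multilink-attack network.
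\emph{Discrete Optimization}, 22:20--36.

\bibitem[Bertsimas et~al.(2016)]{bno}
Bertsimas, D., Nasrabadi, E., and Orlin, J.~B. (2016).
On the power of randomization in network interdiction.
\emph{Operations Research Letters}, 44:114--120.

\bibitem[Bertsimas et~al.(2013)]{bns}
Bertsimas, D., Nasrabadi, E., and Stiller, S. (2013).
Robust and adaptive network flows.
\emph{Operations Research}, 61:1218--1242.

\bibitem[Biefel et~al.(2025)]{biefel}
Biefel, C., Kuchlbauer, M., Liers, F., and Waldm\"uller, L. (2025).
Robust static and dynamic maximum flows.
\emph{Journal of Combinatorial Optimization}, 49:78.

\bibitem[Burch et~al.(2003)]{burch}
Burch, C., Carr, R., Krumke, S., Marathe, M., Phillips, C., and Sundberg, E. (2003).
A decomposition-based pseudoapproximation algorithm for network flow inhibition.
In \emph{Network Interdiction and Stochastic Integer Programming}, pages 51--68. Springer.

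\bibitem[Chestnut and Zenklusen(2017)]{chestnut}
Chestnut, S.~R. and Zenklusen, R. (2017).
Hardness and approximation for network flow interdiction.
\emph{Networks}, 69:378--387.

\bibitem[Dahan et~al.(2022)]{dahan}
Dahan, M., Amin, S., and Jaillet, P. (2022).
Probability distributions on partially ordered sets and network interdiction games.
\emph{Mathematics of Operations Research}, 47:458--484.

\bibitem[Disser and Matuschke(2020)]{disser}
Disser, Y. and Matuschke, J. (2020).
The complexity of computing a robust flow.
\emph{Operations Research Letters}, 48:18--23.

\bibitem[Joret and Vetta(2015)]{joret}
Joret, G. and Vetta, A. (2015).
Reducing the rank of a matroid.
\emph{Discrete Mathematics and Theoretical Computer Science}, 17(2):143--156.

\bibitem[Kishimoto(1996)]{kishimoto}
Kishimoto, W. (1996).
A method for obtaining the maximum multiroute flows in a network.
\emph{Networks}, 27:279--291.

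\bibitem[Matuschke(2023)]{mat23}
Matuschke, J. (2023).
Decomposition of probability marginals for security games in abstract networks.
In \emph{Proceedings of IPCO 2023}. Extended version: arXiv:2211.04922.

\bibitem[Matuschke(2025)]{mat25}
Matuschke, J. (2025).
Stronger hardness for maximum robust flow and randomized network interdiction.
arXiv:2511.06505.

\bibitem[Mies et~al.(2017)]{mpw}
Mies, F., Peis, B., and Wierz, A. (2017).
Computational methods for path-based robust flows.
arXiv:1705.08161.

\bibitem[Raghavendra and Steurer(2010)]{rs}
Raghavendra, P. and Steurer, D. (2010).
Graph expansion and the unique games conjecture.
In \emph{Proceedings of STOC 2010}.

\bibitem[Raghavendra et~al.(2012)]{rst}
Raghavendra, P., Steurer, D., and Tulsiani, M. (2012).
Reductions between expansion problems.
In \emph{Proceedings of CCC 2012}.

\end{thebibliography}
\end{document}
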